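# A short proof of Mendelson's bound on the fat-shattering dimension of convex hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Mendelson's estimate on the fat-shattering dimension of the convex hull of a class of bounded functions. It consists of one induction on the coordinates and one averaging argument, and uses no covering numbers, chaining or Banach space theory. The resulting bound is stronger than the original one and has explicit constants.

**Keywords:** Convex hulls, fat-shattering dimension, Sauer–Shelah lemma

## 1. Introduction

A learner who is allowed to average hypotheses works with the convex hull of the original class, and needs to know how much richer that hull can be. For the fat-shattering dimension, an answer is given by the principal new result of Mendelson (2001), his Theorem 1.5. It states that there is an absolute constant $C$ such that for every class $F$ of functions into $[0,1]$ and every $\varepsilon>0$,

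$$\mathrm{fat}_\varepsilon\big(\mathrm{conv}(F)\big)\le C\,\frac{\mathrm{fat}_{\varepsilon/4}(F)}{\varepsilon^2}\log^2\Big(\frac{2\,\mathrm{fat}_{\varepsilon/4}(F)}{\varepsilon}\Big).\tag{1.1}$$

Our aim is to prove (1.1), and its version for symmetric convex hulls, from the definitions. Mendelson's article also reproves entropy estimates of Carl et al. (1999). Those are independent of (1.1) and are not treated here.

The original proof covers $F$ in $L_\infty$ using the theorem of Alon et al. (1997), applies the type 2 inequality for $\ell_\infty^N$ to the cover, and solves an implicit inequality for the size of the shattered set. The use of type can be replaced by Hoeffding's inequality and a union bound, which gives the simplest earlier route known to us. That route still rests on the covering theorem, whose proof requires a discretization and a recursive pigeonhole argument on separated families.

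Later work gives sharper estimates, also by way of covers. The entropy bound of Mendelson and Vershynin (2003), followed by chaining, removes the logarithm in (1.1), but replaces $\varepsilon/4$ by $c\varepsilon$ for a small absolute constant $c$. Aiyer et al. (2026) construct $L_\infty$ covers at the optimal scale. Alon et al. (2026) obtain the optimal scale and the optimal rate of uniform convergence together, by covering partial concept classes and refining the chaining argument. A related theorem of Zou (2026) is discussed in Remark 3.3.

We do not approximate the class at all. If its convex hull shatters a set, then for suitable thresholds the class itself matches a random sign pattern, with a margin, on more than half of the points on average. A weighted form of the Sauer–Shelah lemma, proved by the usual induction, shows that this forces the class to shatter a large subset.

Section 2 contains the induction. Section 3 contains the choice of thresholds and the applications.

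### 1.1 Definitions and notation

We write $[n]=\{1,\dots,n\}$, and $\mathbb E_\sigma$ for the average over $\sigma\in\{-1,1\}^n$. Logarithms are natural. The set of finite convex combinations of members of $F$ is $\mathrm{conv}(F)$, and the symmetric convex hull of $F$ is $\mathrm{conv}(F\cup -F)$.

**Definition 1.1** *Let $\gamma>0$. A class $F$ of functions on $\Omega$ is said to $\gamma$-shatter $\{\omega_1,\dots,\omega_n\}\subset\Omega$, with witness $s\in\mathbb R^n$, if for every $\sigma\in\{-1,1\}^n$ some $f\in F$ satisfies*

$$\sigma_i\big(f(\omega_i)-s_i\big)\ge\gamma\qquad\text{for all } i\in[n].$$

*The supremum of the cardinalities of the $\gamma$-shattered sets is denoted by $\mathrm{fat}_\gamma(F)$.*

### 1.2 The main result

We state the estimate for a union of $k$ classes, so that it covers both convex hulls ($k=1$) and symmetric convex hulls ($k=2$).

**Theorem 1.2** *Let $\gamma>0$ and $0<\tau\le1$. Let $F_1,\dots,F_k$ be classes of functions from $\Omega$ into $[-1,1]$, with $\mathrm{fat}_\gamma(F_j)\le d<\infty$ for every $j$. Then*

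$$\mathrm{fat}_{\gamma+\tau}\big(\mathrm{conv}(F_1\cup\dots\cup F_k)\big)\le\frac{8}{\tau^2}\Big(d\log\frac4\tau+\log k\Big).$$

Compared with (1.1), this bound is linear in $d$, has a single logarithm, and allows the two scales to be arbitrarily close.

## 2. Random signs and shattered sets

Fix $\gamma>0$ and a vector of thresholds $t\in\mathbb R^n$. For $v\in\mathbb R^n$ and $\sigma\in\{-1,1\}^n$, put

$$u_i(v,\sigma)=\begin{cases}\ \ \,1&\text{if }\sigma_i(v_i-t_i)\ge\gamma,\\ -1&\text{otherwise.}\end{cases}$$

For $V\subset\mathbb R^n$, let $\mathcal S(V)$ be the family of sets $I\subset[n]$ that $V$ shatters with margin $\gamma$ and witness $(t_i)_{i\in I}$. That is, $I\in\mathcal S(V)$ if for every $\sigma$ some $v\in V$ has $u_i(v,\sigma)=1$ for all $i\in I$. In particular, $\emptyset\in\mathcal S(V)$ exactly when $V$ is nonempty.

The product in the next lemma takes finitely many values, so its maximum over a nonempty set is attained. A maximum over the empty set is taken to be $0$.

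**Lemma 2.1** *For every $V\subset\mathbb R^n$ and $0<p\le1$,*

$$\mathbb E_\sigma\max_{v\in V}\prod_{i=1}^n\big(1+p\,u_i(v,\sigma)\big)\le\sum_{I\in\mathcal S(V)}p^{|I|}.$$

When $V\subset\{-1,1\}^n$, $t=0$ and $\gamma=p=1$, the left side is $|V|$. The lemma is then Pajor's (1985) form of the Sauer–Shelah lemma, and we adapt its standard proof. Counting shattered sets is also central in Alon et al. (1997), Mendelson and Vershynin (2003) and Alon et al. (2021). Hanneke and Shaeiri (2026) use a weighted shattering argument to bound cardinalities and packing numbers.

**Proof:** For a family $\mathcal A$ of sets, write $w(\mathcal A)=\sum_{I\in\mathcal A}p^{|I|}$. For $0\le m\le n$, let

$$M_m(V)=\max_{v\in V}\prod_{i=1}^m\big(1+p\,u_i(v,\sigma)\big),\qquad \mathcal S_m(V)=\{I\in\mathcal S(V): I\subset[m]\}.$$

We show by induction on $m$ that $\mathbb E_\sigma M_m(V)\le w(\mathcal S_m(V))$ for all $V$. For $m=0$, both sides are $1$ if $V$ is nonempty, and $0$ otherwise.

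Let $m\ge1$, and set

$$V_{+}=\{v\in V: v_m\ge t_m+\gamma\},\qquad V_{-}=\{v\in V: v_m\le t_m-\gamma\}.$$

The $m$-th factor of the product equals $(1-p)+2p$ if $v\in V_{\sigma_m}$, and $1-p$ otherwise. Hence

$$M_m(V)\le(1-p)M_{m-1}(V)+2p\,M_{m-1}(V_{\sigma_m}).$$

Put $\mathcal A=\mathcal S_{m-1}(V)$ and $\mathcal A_\pm=\mathcal S_{m-1}(V_\pm)$. Neither $M_{m-1}(V_+)$ nor $M_{m-1}(V_-)$ depends on $\sigma_m$. Averaging, and using the induction hypothesis and then the inclusion $\mathcal A_+\cup\mathcal A_-\subset\mathcal A$, we get

$$\begin{aligned}\mathbb E_\sigma M_m(V)&\le(1-p)\,w(\mathcal A)+p\,w(\mathcal A_+)+p\,w(\mathcal A_-)\\&\le w(\mathcal A)+p\,w(\mathcal A_+\cap\mathcal A_-).\end{aligned}$$

If $I\in\mathcal A_+\cap\mathcal A_-$, then every sign pattern on $I$ is realized with either sign at $m$. Thus $I\cup\{m\}$ belongs to $\mathcal S_m(V)\setminus\mathcal A$, and its weight is $p\cdot p^{|I|}$. The last expression is therefore at most $w(\mathcal S_m(V))$. ■

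## 3. Shattering by convex hulls

### 3.1 The general estimate

The proof begins with two familiar devices. Averaging the shattering inequalities over random signs is a step in the arguments of Gurvits (2001) and Mendelson (2001). Comparing real values with thresholds, up to a margin, is the usual passage to partial concept classes (see Bartlett and Long, 1998, and Aiyer et al., 2026). We draw the thresholds at random, instead of using the witness to the shattering.

**Proof of Theorem 1.2:** Suppose that the convex hull $(\gamma+\tau)$-shatters $\{\omega_1,\dots,\omega_n\}$ with witness $s$, and let

$$V_j=\big\{(f(\omega_i))_{i=1}^n: f\in F_j\big\}\subset[-1,1]^n.$$

For each $\sigma$, the affine function $v\mapsto\sum_i\sigma_i(v_i-s_i)$ is at least $(\gamma+\tau)n$ at some point of $\mathrm{conv}(\bigcup_jV_j)$, and hence at some point $v^\sigma\in\bigcup_jV_j$. Since $\mathbb E_\sigma\sum_i\sigma_is_i=0$,

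$$\mathbb E_\sigma\sum_{i=1}^n\sigma_iv^\sigma_i\ge(\gamma+\tau)n.\tag{3.1}$$

Choose $t$ uniformly in $[-1,1]^n$. For fixed $\sigma$ and $v\in[-1,1]^n$, we have $u_i(v,\sigma)=1$ exactly when $\sigma_it_i\le\sigma_iv_i-\gamma$. As $\sigma_it_i$ is uniform on $[-1,1]$ and $\sigma_iv_i-\gamma\le1$, this event has probability at least $(1+\sigma_iv_i-\gamma)/2$. Thus $\mathbb E_t\,u_i(v,\sigma)\ge\sigma_iv_i-\gamma$. By (3.1), we may fix $t$ for which

$$\mathbb E_\sigma\sum_{i=1}^nu_i(v^\sigma,\sigma)\ge\tau n.\tag{3.2}$$

Set $p=\tau/4$ and

$$Z=\mathbb E_\sigma\prod_{i=1}^n\big(1+p\,u_i(v^\sigma,\sigma)\big).$$

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, Jensen's inequality and (3.2) give

$$\log Z\ge p\tau n-p^2n.$$

For an upper bound, note that the product is at most the sum of its maxima over $V_1,\dots,V_k$, and that every set in $\mathcal S(V_j)$ has at most $d$ elements. By Lemma 2.1,

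$$Z\le k\sum_{I\subset[n],\,|I|\le d}p^{|I|}\le k\,p^{-d}\sum_{I\subset[n]}p^{2|I|}=k\,p^{-d}(1+p^2)^n\le k\,p^{-d}e^{p^2n}.$$

Comparing the two bounds,

$$\frac{\tau^2n}{8}=(p\tau-2p^2)n\le d\log\frac4\tau+\log k.$$

■

### 3.2 Applications

Mendelson's estimates now follow by substituting parameters. We start with (1.1), whose right side is read as $0$ when $\mathrm{fat}_{\varepsilon/4}(F)=0$. There is nothing to prove when that dimension is infinite.

**Corollary 3.1** *Let $F$ be a class of functions into $[0,1]$, let $\varepsilon>0$, and assume that $d=\mathrm{fat}_{\varepsilon/4}(F)$ is finite. Then*

$$\mathrm{fat}_\varepsilon\big(\mathrm{conv}(F)\big)\le29\,\frac{d}{\varepsilon^2}\log^2\frac{2d}{\varepsilon}.$$

**Proof:** If $\varepsilon>1/2$, the left side is $0$. Otherwise, Theorem 1.2 with $k=1$, $\gamma=\varepsilon/4$ and $\tau=3\varepsilon/4$ gives

$$\mathrm{fat}_\varepsilon\big(\mathrm{conv}(F)\big)\le\frac{128}{9}\cdot\frac{d}{\varepsilon^2}\log\frac{16}{3\varepsilon}.$$

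This settles the case $d=0$. If $d\ge1$, then $\log\frac{16}{3\varepsilon}\le2\log\frac2\varepsilon\le2\log^2\frac{2d}\varepsilon$, because $2/\varepsilon\ge4$. ■

Next we turn to symmetric convex hulls.

**Corollary 3.2** *Let $F$ be a class of functions into $[0,1]$, let $K$ be its symmetric convex hull, and let $0<\varepsilon,\tau\le1$.*

1. *If $\mathrm{fat}_\varepsilon(F)\le d$ and $d\ge1$, then $\mathrm{fat}_{\varepsilon+\tau}(K)\le 8d\,\tau^{-2}\log(8/\tau)$.*
2. *If $F$ is $\{0,1\}$-valued with VC dimension $d\ge1$, then $\mathrm{fat}_\tau(K)\le8d\,\tau^{-2}\log(8/\tau)$.*
3. *If a finite set $A$ is $(\varepsilon+\tau)$-shattered by $K$, and $F$ is covered by $N$ open balls of radius $\varepsilon$ in $L_\infty(A)$, then $|A|\le8\tau^{-2}\log(2N)$.*

**Proof:** For the first claim, apply Theorem 1.2 to $F$ and $-F$, which have the same fat-shattering dimension, and use $\log2\le d\log 2$.

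For the second, note that $\mathrm{fat}_\gamma(F)\le d$ for every $\gamma>0$. Apply the first claim with parameters $\gamma$ and $\tau-\gamma$, and let $\gamma\to0$.

For the third, restrict all functions to $A$. The part of $F$ inside an open ball of radius $\varepsilon$ does not $\varepsilon$-shatter any point. Apply Theorem 1.2 to these $N$ parts and their negatives, with $\gamma=\varepsilon$, $d=0$ and $k=2N$. ■

The first claim contains Theorem 3.13 of Mendelson (2001). Indeed, let $d=\mathrm{fat}_{\varepsilon/2}(F)\ge1$ and $L=\log\big(2d/(\tau^2\varepsilon)\big)$. Then $\mathrm{fat}_\varepsilon(F)\le d$ and $\log(8/\tau)\le3L\le3L^2/\log2$, so

$$\mathrm{fat}_{\varepsilon+\tau}(K)\le35\,\frac{d}{\tau^2}\log^2\frac{2d}{\tau^2\varepsilon}.$$

The condition $d\ge1$ is implicit in that theorem, since the symmetric convex hull of a single function can shatter a point.

The second claim improves Mendelson's Corollary 3.12, and the third is his Theorem 3.11 with covering radius $\varepsilon$. The radius $2\varepsilon$ printed there must be a slip: the class of all functions into $[0,3\varepsilon]$ lies in one ball of that radius, yet it $(3\varepsilon/2)$-shatters every finite set.

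**Remark 3.3** *The remaining logarithm can be removed by longer arguments. For VC classes this is due to Gurvits (2001). In the notation of Section 2, Zou (2026, Theorem 2.1) proves that if $V$ is nonempty and every set in $\mathcal S(V)$ has at most $d$ elements, then*

$$\mathbb E_\sigma\max_{v\in V}\sum_{i=1}^nu_i(v,\sigma)\le C\sqrt{dn}$$

*for an absolute constant $C$. Together with (3.2), this gives $n\le C^2d/\tau^2$ when $k=1$. Zou's proof uses the covering theorem of Alon et al. (2026) and a chaining construction. Lemma 2.1 controls the same average without either tool, at the cost of a factor $\log(4/\tau)$ in the bound on $n$, which is a smaller loss than (1.1) allows.*

## References

S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

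N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*, 2021.

N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

P. L. Bartlett and P. M. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. *Journal of Computer and System Sciences*, 56(2):174–190, 1998.

B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60:871–896, 1999.

L. Gurvits. A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. *Theoretical Computer Science*, 261(1):81–90, 2001.

S. Hanneke and A. Shaeiri. Shattering, stars, and thresholds. arXiv:2612.37345, 2026.

S. Mendelson. On the size of convex hulls of small sets. *Journal of Machine Learning Research*, 2:1–18, 2001.

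S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.

A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris, 1985.

L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
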